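# Recovering the Factor and the Loadings from a Single Empirical Null: Identification and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Gaussian factor model, the histogram of null test statistics follows a pooled conditional null that depends on the realized factor and on the loadings. We ask whether this one histogram reveals the dependence that produced it. With one factor it does: the pooled null determines the factor score and the whole loading distribution, up to a common sign. With isotropic loadings it also determines the number of factors, whereas recovery is impossible for two general factors. If the squared loadings extend up to $\rho<1$, the minimax rate for the factor score and for the root mean square correlation is $n^{-\gamma(\rho)+o(1)}$, where $\gamma(\rho)<1/2$ is an explicit ratio of elliptic integrals. The minimax Wasserstein rate for the loading distribution is $1/\log n$. One moment-matching estimator attains these rates without knowing $\rho$. A lower bound on the absolute correlations permits root-$n$ estimation if it exceeds $1/2$, and does not if it is below $1/2$.

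## 1 Introduction

Correlation can give the histogram of many standard normal test statistics a markedly non-normal shape (Efron, 2007; Schwartzman, 2010). Under a factor model this shape is a Gaussian mixture indexed by the realized factor (Azriel and Schwartzman, 2015). Kim, Kim and Park (2026) call it the pooled conditional null. Their procedure, TRAIL, estimates its Hermite coefficients directly and so bypasses the factor and the loadings, which determine those coefficients. We study the converse: do the coefficients determine the factor and the loadings?

A negative answer seems likely. The data are one draw of a Gaussian vector, each coordinate has its own unknown loading, and a weak factor with a large score resembles a strong factor with a small score. Existing estimators of the factor score or of the root mean square (rms) correlation use a known covariance matrix or replicated measurements (Efron, 2010; Fan, Han and Gu, 2012; Azriel and Schwartzman, 2015; Fan and Han, 2017). Methods that fit the Hermite expansion to the test statistics alone do not attempt to recover the dependence (Sun and Stephens, 2018; Kim, Kim and Park, 2026).

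We show that for one factor the answer is positive, and we determine how accurate the recovery can be. The factor score is encoded in the signs of the even Hermite coefficients, and more precisely in the zeros of their continuation to fractional order. The cost of this continuation gives the exact minimax exponent. To our knowledge, no consistent estimator was previously available from a single vector with arbitrary unknown loadings.

The closest semiparametric problem is the normal variance–mean mixture $\int N(\mu v,v)\,G(dv)$. There a reflection identity gives a root-$n$ estimator of $\mu$ (Belomestny and Panov, 2017). Our components lie on a parabola rather than a line, and the root-$n$ rate generally fails. Bruni and Koch (1985) studied identifiability of Gaussian mixtures with unknown mean and variance functions. We argue directly, because the geometry of the support matters: stopping a Brownian motion $B$ at any stopping time $T\le1/2$ represents $N(0,1)$ as a mixture of the laws $N(B_T,1-T)$. The fractional-order functions we use appear in the work of Breiman (1967) and Shepp (1967) on square-root boundaries. Exponents from potential theory are familiar in analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020).

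Section 2 sets out the model, and Section 3 defines two estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplementary note that follows.

## 2 Model Setup

### 2.1 Pooled conditional null

We observe
$$Z_i=\ell_i^{\mathsf T}U+(1-\|\ell_i\|^2)^{1/2}\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where $U\sim N_d(0,I_d)$ and the $\xi_i\sim N(0,1)$ are independent. The loadings are deterministic and unknown, with empirical law $H_n$. Nonnull statistics and correlated residuals enter only in Corollary 1.

For a law $H$ on the open unit ball, let
$$f_{H,u}(z)=\int\frac1{\sqrt{1-\|\ell\|^2}}\,\phi\!\left(\frac{z-\ell^{\mathsf T}u}{\sqrt{1-\|\ell\|^2}}\right)H(d\ell).$$
The pooled conditional null is $f_{H_n,U}$. If $\|\ell\|^2\le\rho$ on the support of $H$, then (Kim, Kim and Park, 2026, Section 2.2)
$$f_{H,u}\le(1-\rho)^{-1/2}e^{\|u\|^2/2}\,\phi.\tag{2}$$
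Up to a negligible diagonal term, the rms correlation is $r_n=\{n^{-2}\sum_{i,j}(\ell_i^{\mathsf T}\ell_j)^2\}^{1/2}$.

Unless stated otherwise, $d=1$, so that $r_n=n^{-1}\sum_i\ell_i^2$. Reversing the signs of $U$ and of all loadings leaves the data unchanged. Our targets are therefore $|U|$, $r_n$, and the empirical law $H_n^U$ of $\operatorname{sign}(U)\ell_i$.

### 2.2 Hermite coefficients of integer and fractional order

Let $\psi_j=\mathrm{He}_j/\sqrt{j!}$ and $\mu_j(H)=\int\ell^j\,H(d\ell)$. Mehler's formula gives
$$w_j(H,u):=\int\psi_j f_{H,u}=\mu_j(H)\,\psi_j(u).\tag{3}$$
For general $d$, the right side is $\int\|\ell\|^j\psi_j(\ell^{\mathsf T}u/\|\ell\|)\,H(d\ell)$; see, for example, Sun (2026, Section 4).

Define
$$g_s^{(d)}(v)={}_1F_1\!\left(-s;\tfrac d2;\tfrac{v^2}2\right),\qquad g_s=g_s^{(1)},\qquad m_H(s)=\int_{\ell\ne0}\|\ell\|^{2s}H(d\ell).$$
At integers, $g_j=\psi_{2j}/\psi_{2j}(0)$, where $1/(2j+1)\le\psi_{2j}(0)^2\le1$. Hence
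$$w_{2j}(H,u)/\psi_{2j}(0)=m_H(j)\,g_j(u),\qquad j\ge1.\tag{4}$$

## 3 Proposed Estimators

### 3.1 Motivation

The right side of (4) extends analytically to $\operatorname{Re}s>0$. Unless $H=\delta_0$, the factor $m_H(s)$ is positive for real $s$. The real zeros of the extension therefore depend on $u$ alone.

The difficulty is that, for noninteger $s$, $g_s(z)$ grows like $e^{z^2/2}$ up to a power of $z$. Its sample average has infinite variance when some $\ell_i^2<1/2$. Our first estimator accordingly uses integer orders only.

### 3.2 Moment matching with the smallest support

Let $J=\lceil\log^2n\rceil$ and $\Delta_n=n^{-1/2}\log^2n$.

**Algorithm 1.**

1. Compute $\hat w_j=n^{-1}\sum_i\psi_j(Z_i)$ for $1\le j\le2J$.
2. Call $(H,u)$ feasible if $H$ is a law on $[-1,1]$, $u\in[0,n]$, and $\max_{1\le j\le2J}|\hat w_j-\mu_j(H)\psi_j(u)|\le\Delta_n$.
3. Return a feasible pair $(\hat H,\hat u)$ that minimizes $\max\{|\ell|:\ell\in\operatorname{supp}H\}$, and put $\hat r=\mu_2(\hat H)$. If no pair is feasible, return $(\delta_0,0)$.

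The feasible set is compact and the objective is lower semicontinuous, so a minimizer exists. We fix a measurable choice.

### 3.3 The first fractional zero

For strongly correlated statistics the continuation can be estimated directly. Let $\check s$ be the smallest positive zero of $\hat W(s)=n^{-1}\sum_ig_s(Z_i)$, and let $\check u$ be the smallest positive zero of $g_{\check s}$. Put $\check u=0$ if either zero does not exist.

## 4 Theoretical Rationale

### 4.1 Identification

**Theorem 1 (Identification from one pooled null).** *In (a) and (b), suppose that $f_{H,u}=f_{H',u'}$, where the factor dimensions are $d$ and $d'$, $H\ne\delta_0$ and $u\ne0$.*

*(a) If $d=d'=1$, then $(H',u')$ equals $(H,u)$ up to simultaneous reflection.*

*(b) If $H$ and $H'$ are orthogonally invariant, then $d=d'$, $\|u\|=\|u'\|$ and $H=H'$.*

*(c) For $d=2$, no estimator of $\|U\|$ or of $r_n$ is consistent for all loading arrays, even among arrays taking two values.*

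*Proof.* See Section S2.

Part (a) lets us read the dependence off the TRAIL estimate, which is computed from contaminated data. Write $\mathcal W_1$ for the Wasserstein distance.

**Corollary 1 (Recovery in the presence of signals).** *Assume the hypotheses of Theorem 2 of Kim, Kim and Park (2026), with $d=1$. That theorem gives an estimate $\hat f$ with $\|\hat f-f_{H_n,U}\|_1\to0$ in probability, conditionally on almost every $U$, where $H_n$ is the law of the null loadings. Suppose $\ell_i^2\le\rho<1$ and $\liminf r_n>0$. Let $(\tilde H,\tilde u)$ minimize $\|\hat f-f_{H,u}\|_1$ over laws $H$ on $[-\sqrt\rho,\sqrt\rho]$ and $u\in[0,n]$. Then*
$$\big|\tilde u-|U|\big|+\mathcal W_1(\tilde H,H_n^U)\xrightarrow{\ \mathbb P\ }0.$$

*Proof.* See Section S6.

Those hypotheses force the average absolute residual covariance to vanish. The law of the product of two independent draws from $\tilde H$ thus consistently estimates the distribution of all pairwise null correlations.

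### 4.2 Minimax rates

For $0<\rho<1$, let $\mathcal L_n(\rho)$ consist of the loading vectors satisfying
$$\max_i\ell_i^2\le\rho,\qquad H_n\{\ell^2\ge(1-t)\rho\}\ge t/8\quad\text{for }1/\log n\le t\le1/2.$$
The second requirement says that the largest loadings are not isolated outliers. Define
$$\gamma(\rho)=\frac{\displaystyle\int_0^{\pi/4}(\cos^2\varphi+\rho^2\sin^2\varphi)^{-1/2}\,d\varphi}{\displaystyle\int_0^{\pi/2}(\cos^2\varphi+\rho^2\sin^2\varphi)^{-1/2}\,d\varphi}\in\Big(0,\frac12\Big).\tag{5}$$
Below, $\mathbb P_\ell$ is the joint law of $U$ and the data in (1), and infima range over all estimators.

**Theorem 2 (Exact minimax exponent).** *For $0<\rho<1$ and $\varepsilon>0$,*
$$\sup_{\ell\in\mathcal L_n(\rho)}\mathbb P_\ell\Big(\big|\hat u-|U|\big|>n^{-\gamma(\rho)+\varepsilon}\Big)\to0,$$
$$\inf_{\tilde u}\sup_{\ell\in\mathcal L_n(\rho)}\mathbb P_\ell\Big(\big|\tilde u-|U|\big|>n^{-\gamma(\rho)-\varepsilon}\Big)\to1.$$
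*Both statements also hold for the target $r_n$, with $\hat r$ in place of $\hat u$.*

*Proof.* See Section S3.

The exponent is about $0.15$, $0.24$, $0.39$ and $0.48$ at $\rho=0.01$, $0.1$, $0.5$ and $0.9$. As $\rho\to0$ it decays only like $\log(1+\sqrt2)/\log(4/\rho)$. In the lower bound the loadings are fixed before $U$ is drawn, as the model requires.

**Theorem 3 (Loading distribution).** *There are $c,C>0$, depending on $\rho$, such that*
$$\sup_{\ell\in\mathcal L_n(\rho)}\mathbb P_\ell\Big(\mathcal W_1(\hat H,H_n^U)>\frac C{\log n}\Big)\to0,$$
$$\liminf_n\ \inf_{\tilde H}\sup_{\ell\in\mathcal L_n(\rho)}\mathbb P_\ell\Big(\mathcal W_1(\tilde H,H_n^U)>\frac c{\log n}\Big)\ge\frac12.$$

*Proof.* See Section S4.

### 4.3 Thresholds for strong and weak factors

**Theorem 4 (Root-$n$ threshold).** *Let $0<\rho_0<\rho<1$, and take suprema over all loading vectors with $\rho_0\le\ell_i^2\le\rho$.*

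*(a) If $\rho_0>1/2$, then $\lim_{B\to\infty}\limsup_n\sup_\ell\mathbb P_\ell\big(\sqrt n\,\big|\check u-|U|\big|>B\big)=0$.*

*(b) If $\rho_0<1/2$, then $\inf_{\tilde u}\sup_\ell\mathbb P_\ell\big(\sqrt n\,\big|\tilde u-|U|\big|>B\big)\to1$ for every $B>0$.*

*Proof.* See Section S5.

At the other extreme, the factor may fade, but only subpolynomially.

**Corollary 2 (Weak factors).** *Let $0<b_n\to0$. The score $|U|$ can be estimated consistently, uniformly over $\{\ell:\max_i\ell_i^2\le\rho,\ r_n\ge b_n\}$, if and only if $b_n=n^{-o(1)}$. In that case $\hat u$ is uniformly consistent.*

*Proof.* See Section S7.

With known loadings, least squares is consistent as soon as $nr_n\to\infty$. Corollary 2 therefore measures the price of not knowing them.

## 5 Discussion

In a one-factor model, a single vector of test statistics determines the realized factor and the distribution of the correlations. It does not reveal which statistic carries which loading. The results rely on exactly standard normal null margins, and Theorem 1(c) shows that they do not extend to general loadings in higher dimension.

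Three questions remain open. We have not settled the boundary case $\rho_0=1/2$ of Theorem 4. With nonnull contamination we prove consistency but no sharp rate. For isotropic loadings we prove identification only. The finite-sample behavior of the estimators has not been examined.

---

# Supplementary Note

## S1 Proof notation

Write $\gamma=\gamma(\rho)$. Constants may depend on $\rho$ and on the value $u$ of the factor. The lemmas are stated in Section S8. We call $u$ *typical* if it satisfies Lemma S2(c), as almost every $u$ does.

For upper bounds we condition on a typical $U=u$ and reflect so that $u>0$. The conditional bounds are uniform in the loadings, and dominated convergence removes the conditioning.

For lower bounds we draw the loadings at random, independently of $U$ and the residuals. For a function $p$ on $[0,\rho]$, put
$$m_j[p]=\rho^{-1}\int_0^\rho x^jp(x)\,dx.$$
If $1/4\le p\le3/4$, let $H_p$ be the symmetric law under which $\ell^2$ has density $p/\rho$ on $(0,\rho]$ and the remaining mass is at zero. Then $f_{H_p,u}\ge\phi/4$, so (2), (3) and Parseval's identity give
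$$\chi^2(f_{H_{p'},u'},f_{H_p,u})\le4\sum_{j\ge1}\big\{m_j[p']\psi_{2j}(u')-m_j[p]\psi_{2j}(u)\big\}^2.\tag{S1}$$
Also $H_p\{\ell^2\ge(1-t)\rho\}\ge t/4$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $n$ independent draws from $H_p$ belong to $\mathcal L_n(\rho)$ with probability tending to one, uniformly in $p$. Given $U=u$, the resulting statistics are i.i.d. with density $f_{H_p,|u|}$.

## S2 Proof of Theorem 1

If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb E\theta_1^{2k}=(1/2)_k/(d/2)_k$. Hence $\mathbb Eg_j(v\theta_1)=g_j^{(d)}(v)$. In both (a) and (b), it follows that
$$D(s)=m_H(s)g_s^{(d)}(\|u\|)-m_{H'}(s)g_s^{(d')}(\|u'\|)$$
vanishes at every positive integer. By Lemma S1(a), $|D(s)|\le Ce^{C\sqrt{|s|}}$ on $\operatorname{Re}s>0$. Carlson's theorem, applied to $D(s+1)$, gives $D\equiv0$.

Since $m_H>0$ on $(0,\infty)$, we must have $H'\ne\delta_0$, and then $m_{H'}>0$ there too. By Lemma S1(b), the entire functions $g_s^{(d)}(\|u\|)$ and $g_s^{(d')}(\|u'\|)$ have no zeros outside $(0,\infty)$. They therefore have the same zeros, with multiplicities. Both have order at most $1/2$ and equal one at $s=0$, so they coincide by Hadamard's factorization.

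Consequently $m_H=m_{H'}$, and $\|\ell\|$ has the same law under $H$ and $H'$. The values
$$g_1^{(d)}(v)=1-\frac{v^2}d,\qquad g_2^{(d)}(v)=1-\frac{2v^2}d+\frac{v^4}{d(d+2)}$$
determine $v^2/d$ and, when $v\ne0$, also $d/(d+2)$. This proves (b).

For (a), reflect so that $u'=u$. The signed measure $H-H'$ is odd. By (3), $\int_0^1\ell^j\,d(H-H')=0$ for every odd $j$ with $\psi_j(u)\ne0$. Consecutive Hermite polynomials have no common zero, so the three-term recurrence shows that $\psi_j$ and $\psi_{j+2}$ cannot both vanish at $u\ne0$. The available exponents thus have a divergent sum of reciprocals, and Müntz's theorem gives $H=H'$.

For (c), give half of the statistics the loading $\sqrt\rho\,(1,0)$ and the rest $\sqrt\rho\,(\cos\vartheta,\sin\vartheta)$, with $\vartheta\in\{\pi/2,\pi/3\}$. Put $V=(U_1,U_1\cos\vartheta+U_2\sin\vartheta)$. The law of the data given $V$ does not depend on $\vartheta$. The two laws of $V$ are equivalent and do not depend on $n$. The two joint laws of $V$ and the data are therefore mutually contiguous. However,
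$$r_n^2\to\rho^2\,\frac{1+\cos^2\vartheta}2,\qquad\|U\|^2=\frac{V_1^2+V_2^2-2V_1V_2\cos\vartheta}{\sin^2\vartheta},$$
and both expressions differ almost surely between the two values of $\vartheta$. A consistent estimator would have two different limits in probability. ∎

## S3 Proof of Theorem 2

### Upper bound

**Step 1: consistency.** By (2), $\operatorname{Var}(\hat w_j\mid U=u)\le C/n$ for all $j$. Chebyshev's inequality shows that $(H_n,u)$ is feasible except with probability $O(J/\log^4n)=o(1)$. We work on this event. Then $\hat H$ is supported in $[-\sqrt\rho,\sqrt\rho]$, and
$$|\mu_j(\hat H)\psi_j(\hat u)-\mu_j(H_n)\psi_j(u)|\le2\Delta_n,\qquad j\le2J.\tag{S2}$$

Fix $K$. Jensen's inequality gives $\mu_{2j}(H_n)\ge r_n^j$, and $r_n\ge\rho/32$ on $\mathcal L_n(\rho)$. For large $n$, (S2) thus forces $g_j(\hat u)$ and $g_j(u)$ to have the same nonzero sign for all $j\le K$.

The $g_j(v)$ are Laguerre polynomials in $v^2/2$, normalized to equal one at zero. By the Sturm property of orthogonal polynomials, the number of sign changes in $g_0(v),\dots,g_K(v)$ is the number of zeros of $g_K$ in $(0,v)$. Hence no zero of $g_K$ separates $u$ from $\hat u$. By Lemma S2(a), for large $K$ there are zeros within $C/\sqrt K$ of $u$ on both sides. Therefore $\hat u\to u$.

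**Step 2: fractional orders.** Put
$$D(s)=m_{H_n}(s)g_s(u)-m_{\hat H}(s)g_s(\hat u).$$
Lemma S1(a) gives $|D(s)|\le C\rho^{\operatorname{Re}s}e^{C\sqrt{|s|}}$. Use this bound for $j>J$, and (4) and (S2) for $j\le J$. For large $n$ we obtain
$$\sum_{j\ge1}|D(j)|\le\delta:=n^{-1/2}\log^6n.$$
Let $s_*=\kappa\log(1/\delta)\asymp\log n$ be as in Lemma S4.

By Lemma S2(a), the phase of $g_s$ at $\hat u$ is $\theta_s(\hat u)=k\hat u+O(1/k)$, where $k=(2s+1/2)^{1/2}$. We can therefore choose $s_1,s_2\in[s_*+2,\,s_*+C\sqrt{s_*}]$ with
$$\theta_{s_1}(\hat u)\in\tfrac\pi2+\pi\mathbb Z,\qquad\theta_{s_2}(\hat u)=\theta_{s_1}(\hat u)+\pi.$$
Then $g_{s_i}(\hat u)=0$ and $k_2-k_1=\pi/u+o(1)$.

Taking $t=1/\log n$ in the definition of $\mathcal L_n(\rho)$ gives $m_{H_n}(s_i)\ge c\rho^{s_i}/\log n$. Lemma S4 now yields
$$|g_{s_i}(u)|=\frac{|D(s_i)|}{m_{H_n}(s_i)}\le e_n:=n^{-\gamma}e^{C\sqrt{\log n}}.$$

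**Step 3: comparison of phases.** By Lemma S2(a) and the last display,
$$(u-\hat u)\{k_i+o(1)\}=\theta_{s_i}(u)-\theta_{s_i}(\hat u)\in\pi\mathbb Z+O(e_n),\qquad i=1,2.$$
Subtracting gives $(u-\hat u)\{\pi/u+o(1)\}\in\pi\mathbb Z+O(e_n)$. The left side tends to zero by Step 1, so $|\hat u-u|=O(e_n)$. Since $\psi_2(u)\ne0$, (S2) with $j=2$ also gives $|\hat r-r_n|=O(e_n)$.

### Lower bound

We construct a prior on the loadings that can absorb a small shift of any typical factor value. We may assume $\gamma+\varepsilon<1/2$.

**Step 1: the prior.** Let $P_0,\dots,P_J$ be the Legendre polynomials on $[0,\rho]$, so that $|P_k|\le1$ and $\rho^{-1}\int P_k^2=1/(2k+1)$. Draw $c$ uniformly from the cube
$$\mathcal Q=\big\{c\in\mathbb R^{J+1}:\ \|c\|_\infty\le1/(4J+4)\big\}.$$
Put $p_c=\frac12+\sum_kc_kP_k$, and draw the loadings independently from $H_{p_c}$. Let $\mathsf P_u$ be the law of the data given $|U|=u$.

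Let $h_n=3n^{-\gamma-\varepsilon}$. Fix a typical $u>0$ and a positive integer $i$, and put $u'=u+ih_n$. By Lemma S5 and Section S1, it suffices to prove $\mathrm{TV}(\mathsf P_u,\mathsf P_{u'})\to0$. Lemma S2(b) and (c) give
$$\tau_j:=\frac{\psi_{2j}(u)}{\psi_{2j}(u')}-1=O(J^4h_n),\qquad1\le j\le J.$$

**Step 2: a compensating perturbation.** On real polynomials $G=\sum_{j\le J}G_jx^j$, use the inner product
$$\langle G,G'\rangle_n=\frac1\rho\int_0^\rho GG'+\frac1n\sum_jG_jG_j'.$$
Expanding in Legendre polynomials gives $|G|\le(J+1)\|G\|_n$ on $[0,\rho]$. On the unit circle, $|G|\le(J+1)\sqrt n\,\|G\|_n$. The two-constants theorem, Lemma S3 and Cauchy's estimate imply
$$\rho^j|G_j|\le\max_{|z|=\rho}|G(z)|\le(J+1)\,n^\gamma\|G\|_n.\tag{S3}$$

For a polynomial $p$, let $Tp$ be the Riesz representer of the functional $G\mapsto\sum_{j=1}^JG_j\tau_jm_j[p]$. The map $T$ is linear. With $\|p\|_\infty$ the supremum on $[0,\rho]$, we have $|m_j[p]|\le\rho^j\|p\|_\infty$. Thus (S3) gives, for large $n$,
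$$\|Tp\|_n\le CJ^6n^\gamma h_n\|p\|_\infty\le n^{-\varepsilon/2}\|p\|_\infty.\tag{S4}$$
Testing against $x^j$ gives $m_j[Tp]+n^{-1}(Tp)_j=\tau_jm_j[p]$. Hence
$$\sum_{j=1}^J\big(m_j[Tp]-\tau_jm_j[p]\big)^2\le n^{-1}\|Tp\|_n^2.\tag{S5}$$

**Step 3: indistinguishability.** Define $c'$ by $p_{c'}=p_c+Tp_c$. For $1\le j\le J$,
$$m_j[p_{c'}]\psi_{2j}(u')-m_j[p_c]\psi_{2j}(u)=\psi_{2j}(u')\big(m_j[Tp_c]-\tau_jm_j[p_c]\big).$$
If $c'\in\mathcal Q$, then (S1), (S4), (S5) and Lemma S2(b) bound the one-observation $\chi^2$ divergence by $C(n^{-1-\varepsilon}+\rho^{2J})=o(1/n)$. The laws of the $n$ observations under $(c,u)$ and $(c',u')$ are therefore within $o(1)$ in total variation, uniformly over such $c$.

By (S4), $c'=c+b+Mc$, where all entries of $b$ and $M$ are $O(n^{-\varepsilon/3})$. The dimension and the inverse side length of $\mathcal Q$ are $O(\log^2n)$. Hence $\det(I+M)\to1$ and $\mathbb P(c'\in\mathcal Q)\to1$, so the law of $c'$ is within $o(1)$ of that of $c$ in total variation. It follows that $\mathrm{TV}(\mathsf P_u,\mathsf P_{u'})\to0$.

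**Step 4: the rms correlation.** Given an estimator $\tilde r$, which we may truncate below at $\rho/32$, put $\tilde u=(1+\sqrt2\,\hat w_2/\tilde r)_+^{1/2}$. Uniformly over $\mathcal L_n(\rho)$,
$$\sqrt2\,\hat w_2=r_n(U^2-1)+O_{\mathbb P}(n^{-1/2}).$$
Outside an event of probability $o(1)$, the bound $|\tilde r-r_n|\le n^{-\gamma-\varepsilon}$ therefore implies $|\tilde u-|U||\le n^{-\gamma-\varepsilon/2}$. The lower bound for $|U|$ now gives that for $r_n$. ∎

## S4 Proof of Theorem 3

Combine (S2), the bound $|\hat u-u|=O(e_n)$, and Lemma S2(b) and (c). With probability tending to one,
$$\max_{j\le2J}|\mu_j(\hat H)-\mu_j(H_n)|\le n^{-\gamma/2}.$$
For laws on $[-1,1]$, Proposition 1 of Kong and Valiant (2017) states, with an absolute constant $C$, that
$$\mathcal W_1(H,H')\le\frac Ck+C3^k\Big\{\sum_{j\le k}\big(\mu_j(H)-\mu_j(H')\big)^2\Big\}^{1/2}.$$
Taking $k=\lfloor\gamma\log n/4\rfloor$ proves the upper bound.

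For the lower bound, take $k=\lceil\log n/\log(1/\rho)\rceil$. Let $\sigma_k$ be the sign of the degree-$k$ Chebyshev polynomial of the second kind, transported to $[0,\rho]$. It is constant on $k+1$ intervals and is orthogonal to all polynomials of degree below $k$. Put $p_\pm=\frac12\pm\frac14\sigma_k$. By (S1), at each $u$ the two pooled nulls have $\chi^2$ divergence $O(\rho^{2k})=o(1/n)$.

The primitive of $\sigma_k$ has slope $\pm1$ on each of these intervals, so its absolute integral is at least $\rho^2/\{4(k+1)\}$. The two laws of $\ell^2$ are thus at $\mathcal W_1$ distance at least $\rho/\{8(k+1)\}$. Squaring is 2-Lipschitz on $[-1,1]$, so
$$\mathcal W_1(H_{p_+},H_{p_-})\ge\frac\rho{16(k+1)}.$$
When the loadings are drawn from $H_{p_\pm}$, the law $H_n^U$ is within $O_{\mathbb P}(n^{-1/2})$ of $H_{p_\pm}$. Le Cam's two-point argument completes the proof. ∎

## S5 Proof of Theorem 4

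**(a)** Every conditional variance is at most $1-\rho_0<1/2$, so $\mathbb E(e^{Z_i^2}\mid U=u)\le C$. By Lemma S1(c), the function $\hat W(s)-m_{H_n}(s)g_s(u)$ has mean zero and second moment $O(1/n)$, locally uniformly on $\operatorname{Re}s>-1/2$. It is holomorphic. Cauchy's formula therefore makes its supremum on any fixed interval $[0,A]$ of order $O_{\mathbb P}(n^{-1/2})$.

We have $m_{H_n}(s)\ge\rho_0^s$ for $s\ge0$. By Lemma S1(b), the smallest zero $s_0$ of $s\mapsto g_s(u)$ is simple. Hence $\check s-s_0=O_{\mathbb P}(n^{-1/2})$. By the same lemma, $u$ is the smallest positive zero of $g_{s_0}$, and $g_{s_0}'(u)\ne0$. The implicit function theorem gives $\check u-u=O_{\mathbb P}(n^{-1/2})$.

**(b)** Now let $P_k$ be the Legendre polynomials on $[\rho_0,\rho]$. Let $f_k$ be the signed pooled null at $u$ for symmetric loadings whose squares have signed density $P_k/(\rho-\rho_0)$. Put $\|h\|_u^2=\int h^2/f_0$. Then $|f_k|\le f_0$, and Cauchy–Schwarz gives $\|\partial_uf_k\|_u\le A:=\{\rho/(1-\rho)\}^{1/2}$. We claim that, for typical $u$,
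$$d_K(u):=\min_{\beta\in\mathbb R^K}\Big\|\partial_uf_0+\sum_{k=1}^K\beta_kf_k\Big\|_u\to0\qquad(K\to\infty).\tag{S6}$$

The functions $\partial_uf_0/f_0$ and $f_k/f_0$, $k\ge1$, are even and have mean zero under $f_0$. It therefore suffices to show that an even $\chi\in L^2(f_0)$ vanishes if $\int\chi f_k=0$ for all $k\ge0$.

Choose $v$ with $1/2<v<1-\rho_0$. Then $f_0(z)\ge ce^{-z^2/(2v)}$, so Cauchy–Schwarz gives $\int|\chi(z)|e^{-bz^2}dz<\infty$ for every $b>1/(4v)$. Because $1/(4v)<1/2$, the even function
$$\Lambda(\ell)=\int\chi f_{\delta_\ell,u}$$
is real analytic on all of $(-1,1)$, including the origin. By assumption, $\Lambda(\sqrt x)$ is orthogonal to every polynomial on $[\rho_0,\rho]$. Hence $\Lambda\equiv0$. Mehler's formula gives
$$0=\Lambda^{(j)}(0)=j!\,\psi_j(u)\int\chi\psi_j\phi,\qquad j\ge0.$$
Thus all moments of $\chi\phi$ vanish. Since $|\chi|\phi$ has finite exponential moments, $\chi=0$. This proves (S6).

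Draw $c$ uniformly from $[-a,a]^K$, where $Ka\le1/2$. Draw i.i.d. loadings from the symmetric law whose pooled null is $f_0+\sum_{k=1}^Kc_kf_k\ge f_0/2$. This model in $(c,u)$ is differentiable in quadratic mean, being a marginal of the smooth model for $(\ell,Z)$ (Le Cam and Yang, 1988). Let $\beta$ attain the minimum in (S6). The Fisher information in the direction $(\beta,1)$ is at most $2\{d_K(u)+KaA\}^2$.

Shifting the cube by $t\beta/\sqrt n$ changes the prior by $o(1)$ in total variation. Bounding total variation by Hellinger distance, we get
$$\limsup_n\mathrm{TV}(\mathsf P_u,\mathsf P_{u+t/\sqrt n})\le t\{d_K(u)+KaA\}.$$
Apply Lemma S5 with $h_n=3B/\sqrt n$. Under this prior, the limiting probability of an error at most $B/\sqrt n$ is bounded by
$$\frac1M+3MB\{\mathbb Ed_K(|U|)+KaA\}.$$
Let $a\to0$, then $K\to\infty$ using (S6) and $d_K\le A$, and finally $M\to\infty$. ∎

## S6 Proof of Corollary 1

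Condition on $U=u>0$. Minimality gives $\|f_{\tilde H,\tilde u}-f_{H_n,u}\|_1\to0$ in probability. It suffices to treat deterministic sequences with this property. Pass to a subsequence along which $H_n\Rightarrow H\ne\delta_0$, $\tilde H\Rightarrow H'$ and $\tilde u\to u'\in[0,\infty]$. If $u'<\infty$, then $f_{H',u'}=f_{H,u}$, and Theorem 1(a) gives $(H',u')=(H,u)$.

Suppose $u'=\infty$. Tightness of $f_{\tilde H,\tilde u}$ implies that $\ell\tilde u$ is tight under $\tilde H$, so $\ell\to0$ in probability. Along a further subsequence we obtain $f_{H,u}=\phi*G$ for some law $G$. By (2), the moment generating function of $G$ is bounded on $\mathbb R$, so $G=\delta_0$. Then $f_{H,u}=f_{\delta_0,0}$, contradicting Theorem 1(a). ∎

## S7 Proof of Corollary 2

Step 1 of the upper bound in Section S3 needs only $r_n^j/\Delta_n\to\infty$ for each fixed $j$. This proves sufficiency.

Otherwise, $b_n\le n^{-a}$ along a subsequence, for some $a>0$. Use the prior of Section S3 with a fixed integer $J\ge2/a$, and multiply all squared loadings by $n^{-a/2}$. Then $r_n\ge b_n$ with probability tending to one.

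Take any positive $h_n\to0$, so that $\tau_j\to0$ for $j\le J$. Now let $Tp$ be the polynomial of degree at most $J$ with $m_0[Tp]=0$ and $m_j[Tp]=\tau_jm_j[p]$ for $1\le j\le J$. The first $J$ terms of the rescaled sum (S1) vanish, and the remainder is $O(n^{-aJ})=o(1/n)$. The affine map $c\mapsto c'$ tends to the identity on a fixed cube.

By Lemma S5, every estimator has error at least $h_n/2$ with probability tending to one. Since $h_n$ may tend to zero arbitrarily slowly, uniform consistency is impossible. ∎

## S8 Technical lemmas

**Lemma S1 (Fractional orders).**

*(a) The function $s\mapsto g_s^{(d)}(v)$ is entire and satisfies $|g_s^{(d)}(v)|\le Ce^{C\sqrt{|s|}}$, uniformly for bounded $v$.*

*(b) For $v>0$, all its zeros are real and positive. For $d=1$ they are simple, and there is a smallest one, $s_0$. Moreover, $v$ is the smallest positive zero of $g_{s_0}$, and $g_{s_0}'(v)\ne0$.*

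*(c) Locally uniformly on $\operatorname{Re}s>-1/2$, $|g_s(z)|\le Ce^{z^2/2}$ for real $z$. For these $s$, if $Z\sim N(\ell u,1-\ell^2)$ with $0<|\ell|<1$, then $\mathbb Eg_s(Z)=|\ell|^{2s}g_s(u)$.*

**Lemma S2 (Phase and small values).** *The following hold on each bounded interval.*

*(a) For real $s\ge1$, $g_s=A_s\cos\theta_s$, where $A_s\asymp1$, $\theta_s(0)=0$, and $\theta_s'=k+O(1/k)$ with $k=(2s+1/2)^{1/2}$. The phase is continuous in $s$.*

*(b) $|\psi_j|\le C$ and $|\psi_j'|\le C\sqrt j$ for all $j$.*

*(c) For almost every $u$ there is $c_u>0$ such that $|\psi_j(u)|\ge c_uj^{-3}$ for all $j\ge1$.*

**Lemma S3 (Harmonic measure).** *Let $\omega$ be harmonic on $\{|z|<1\}\setminus[0,\rho]$, with boundary values zero on the slit and one on the circle. Then $\max_{|z|=\rho}\omega(z)=\omega(-\rho)=2\gamma$. There is also $\kappa>0$ such that*
$$\omega(-t)\ge2\gamma+\kappa\log(t/\rho),\qquad0<t\le1.$$

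We use the two-constants theorem in the following form. A bounded holomorphic function on this domain, with boundary modulus at most $a$ on the slit and $b$ on the circle, has modulus at most $a^{1-\omega(z)}b^{\omega(z)}$ at $z$.

**Lemma S4 (Interpolation between integer orders).** *Let $D$ be holomorphic on $\operatorname{Re}s>0$. Suppose $|D(s)|\le A\rho^{\operatorname{Re}s}e^{A\sqrt{|s|}}$ and $\sum_{j\ge1}|D(j)|\le\delta<1$. Put $s_*=\kappa\log(1/\delta)$. Then, with $C=C(A,\rho)$,*
$$|D(s)|\le Ce^{C\sqrt s}\rho^{s_*}\delta^{2\gamma}\qquad\text{for real }s\ge s_*+2.$$

**Lemma S5 (Indistinguishable shifts).** *Let $\mathsf P_u$ be the law of the data given $|U|=u$, and let $0<h_n\to0$. For every integer $M\ge1$, uniformly over estimators,*
$$\mathbb P\big(\big|\tilde u-|U|\big|<h_n/2\big)\le\frac1M+\max_{1\le i\le M}\mathbb E\,\mathrm{TV}(\mathsf P_{|U|},\mathsf P_{|U|+ih_n})+o(1).$$

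## S9 Proofs of Lemmas S1–S5

**Proof of Lemma S1.** (a) The $k$th term of the hypergeometric series is bounded by
$$\frac{(|s|+k)^k(2v^2)^k}{(2k)!}\le\frac{(|s|^k+k^k)(4v^2)^k}{(2k)!}.$$
The sum is at most $\cosh(2|v|\sqrt{|s|})+C$.

(b) The function $y(x)=g_s^{(d)}(\|x\|)$ solves $\Delta y-x\cdot\nabla y=-2sy$. If it vanishes on $\|x\|=v$, integration by parts over that ball gives
$$2s\int|y|^2e^{-\|x\|^2/2}\,dx=\int|\nabla y|^2e^{-\|x\|^2/2}\,dx>0.$$
Hence $s>0$. For $d=1$, differentiate $(\phi g_s')'=-2s\phi g_s$ in $s$ and apply Green's identity. Whenever $g_s(v)=0$, this gives
$$\phi(v)\,g_s'(v)\,\partial_sg_s(v)=2\int_0^v\phi g_s^2>0,$$
so both derivatives are nonzero. The values $2s$ with $g_s(v)=0$ are exactly the Dirichlet eigenvalues on $(-v,v)$ that have even eigenfunctions. The principal eigenfunction is even and has no interior zero, which proves the rest.

(c) With $X\sim N(0,1)$, Kummer's transformation reads
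$$g_s(z)=e^{z^2/2}\,\frac{\mathbb E\{|X|^{2s}\cos(Xz)\}}{\mathbb E|X|^{2s}}.$$
This gives the bound. Completing the square gives
$$\mathbb E\{e^{Z^2/2}\cos(tZ)\}=|\ell|^{-1}e^{u^2/2}\cos(tu/\ell)\,e^{-t^2(1-\ell^2)/(2\ell^2)}.$$
Integrate against $|t|^{2s}\phi(t)$ and substitute $t=|\ell|t'$. Fubini's theorem applies because $\mathbb Ee^{Z^2/2}<\infty$. ∎

**Proof of Lemma S2.** Let $h$ be $g_s$ with $\lambda=2s$, or $\psi_j$ with $\lambda=j$. Put $k^2=\lambda+1/2$. Then $y=e^{-v^2/4}h$ solves $y''+(k^2-v^2/4)y=0$. The Prüfer substitution $y=R\cos\theta$, $y'=-kR\sin\theta$ gives
$$\theta'=k-\frac{v^2}{4k}\cos^2\theta,\qquad\frac{R'}R=-\frac{v^2}{4k}\sin\theta\cos\theta.$$
Hence $R\asymp R(0)$ on bounded intervals. For $g_s$ we have $R(0)=1$ and $\theta(0)=0$, which proves (a).

For $\psi_j$, the identity $\psi_j'=\sqrt j\,\psi_{j-1}$ gives $1/(2j+2)\le R(0)^2\le1$. Together with the same identity, this proves (b).

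For large $j$, $\theta'\asymp k$. The part of a bounded interval on which $|\cos\theta|\le j^{-2}$ therefore has measure $O(j^{-2})$. The Borel–Cantelli lemma proves (c), after the countably many Hermite zeros are removed. ∎

**Proof of Lemma S3.** Let $Q(z)=\{1+\rho^2-\rho(z+1/z)\}^{-1/2}$, with the principal branch. It is holomorphic off $[0,\rho]\cup[1/\rho,\infty)$. The form $Q(z)\,dz/z$ is purely imaginary along the unit circle and along both sides of the slit. Its singularities at $0$ and $\rho$ are integrable. Thus
$$V(z)=\operatorname{Re}\int_0^zQ(\zeta)\frac{d\zeta}\zeta$$
is single-valued and harmonic, vanishes on the slit, and is constant on the circle. Therefore $\omega=V/V(-1)$, where
$$V(-t)=I(t):=\int_0^t\frac{dx}{\sqrt{x(x+\rho)(1+\rho x)}}.$$
The substitution $x\mapsto1/x$ gives $I(\infty)=2I(1)$. The substitution $x=\rho\tan^2\varphi$ turns $I(\rho)/I(\infty)$ into (5). Hence $\omega(-\rho)=2\gamma$.

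For $z=\rho e^{i\vartheta}$ with $0<\vartheta<\pi$, we have $\operatorname{Im}(z+1/z)<0$. Thus $\partial_\vartheta V=-\operatorname{Im}Q>0$, and by symmetry the maximum on $|z|=\rho$ is at $-\rho$.

Finally, $tI'(t)=\{1+\rho^2+\rho(t+1/t)\}^{-1/2}$ increases on $(0,1]$. So $\omega(-t)$ is convex in $\log t$ and lies above its tangent at $t=\rho$. ∎

**Proof of Lemma S4.** Put $E(s)=D(s)e^{-2(A+1)\sqrt s}$, so that $|E(s)|\le A\rho^{\operatorname{Re}s}e^{-\sqrt{|s|}}$. For $x>0$, define
$$\eta(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=b}E(s)x^{1-s}\,ds,$$
which does not depend on $b>0$. Letting $b\to\infty$ shows that $\eta=0$ on $(\rho,\infty)$. Taking $b=1/2$ shows that $\eta$ is continuously differentiable, with $|\eta(x)|\le C\sqrt x$ and $|\eta'(x)|\le C/\sqrt x$. Mellin inversion gives
$$E(s)=\int_0^\rho x^{s-2}\eta(x)\,dx,\qquad s\ge2.$$

For $z\notin[0,\rho]$, let
$$S(z)=\int_0^\rho\frac{\eta(x)}{z-x}\,dx=\int_0^\rho\eta'(x)\log(z-x)\,dx.$$
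By the second expression and Hölder's inequality, $|S|\le C$ on the slit disc. On the unit circle, $S(z)=\sum_{j\ge2}E(j)z^{1-j}$, so $|S|\le\delta$. The two-constants theorem gives $|S(-t)|\le C\delta^{\omega(-t)}$.

Let $\Gamma$ be the boundary of the unit disc cut along $[-1,0]$. Cauchy's formula for $x^{s-2}$ and Fubini's theorem give
$$E(s)=\frac1{2\pi i}\int_\Gamma z^{s-2}S(z)\,dz.$$
The interchange is valid because $|z-x|\ge x$ on the cut and $\eta(x)/x$ is integrable. By Lemma S3, $\delta^{\omega(-t)}\le\delta^{2\gamma}(\rho/t)^{s_*}$. Hence, for $s\ge s_*+2$,
$$|E(s)|\le C\sup_{0<t\le1}t^{s-2}\delta^{\omega(-t)}\le C\rho^{s_*}\delta^{2\gamma}.$$
Multiplying by $e^{2(A+1)\sqrt s}$ gives the claim. ∎

**Proof of Lemma S5.** Let $q(u)=\mathsf P_u(|\tilde u-u|<h_n/2)$. The events $\{|\tilde u-u-ih_n|<h_n/2\}$, $1\le i\le M$, are disjoint. Therefore
$$\sum_{i=1}^Mq(u+ih_n)\le1+\sum_{i=1}^M\mathrm{TV}(\mathsf P_u,\mathsf P_{u+ih_n}).$$
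Average over the law of $|U|$. A shift by $ih_n$ changes this law by $o(1)$ in total variation, so each term on the left averages to $\mathbb Eq(|U|)+o(1)$. Dividing by $M$ completes the proof. ∎
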